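# SignSGD: Fault-Tolerance to Moving Byzantine Adversaries at the Price of Their Description Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing a training task among $M$ workers should divide the gradient noise by $\sqrt M$. Akoun and Meyer obtained this gain for SignSGD with a fraction $\alpha<1-1/(2p)$ of Byzantine workers, where $p$ is the probability that an honest sign is correct. This condition can fail near stationary points. We give a new voting rule, with the same sign update and a few bits per coordinate, which tolerates every $\alpha<1/2$ under bounded variance alone. The adversary may choose new workers at each of the $K$ iterations, after seeing their gradients. If its choices have description length $H$, the gain $\sqrt M$ is reduced only by the factor $\sqrt{1+H/(K\log(e/\alpha))}$, and the server need not know $H$. The full gain thus survives some adversaries that change all their workers at every iteration. For $\alpha$ bounded away from $1/2$, we prove a matching lower bound on the sample complexity. The server can require exponential time, and no polynomial-time server has the same general guarantee if one-way functions exist.

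## 1 Introduction

In centralized synchronous learning, workers estimate a gradient at a common point and a server turns their reports into an update. Adding workers is useful because their sampling errors cancel. The errors of faulty workers need not cancel. Faults also need not stay on the same machines: devices are compromised and repaired, and an attacker may rotate among them to avoid detection.

SignSGD with majority vote [2, 3] limits each worker to one sign per coordinate. This protects the update when the gradient is large compared with the noise. When it is small, the honest votes are nearly balanced and a coordinated minority decides the result. Existing analyses against omniscient adversaries either exclude this regime by assumption [1, 4] or give up the gain from the number of workers [5].

This article keeps the gain and removes the assumption. Our server holds a vote among hypotheses on who was Byzantine at which time. Its error is controlled by the length of a description of the true hypothesis, whatever the Byzantine workers send. After recalling earlier results, we prove the convergence bound, discuss its computational cost and show that its sample complexity is optimal.

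## 2 Previous work

Bernstein et al. [3] ask a distributed optimizer to converge quickly, generalize well, communicate little and tolerate faults. We leave generalization aside. Without momentum or weight decay, their method is the following.

> **Algorithm 1** (SignSGD with majority vote). At iteration $k$, worker $m$ averages $n$ stochastic gradients at $x_k$ into $\tilde g_{k,m}$ and sends its signs. The update is $x_{k+1}=x_k-\eta\,\mathrm{sg}\big(\sum_m \mathrm{sg}(\tilde g_{k,m})\big)$.

### 2.1 Assumptions

We use the three assumptions of the main theorem of [1]. Write $g=\nabla f$ and $g_k=g(x_k)$.

**Assumption 1.** (Lower bound) *The objective $f:\mathbb R^d\to\mathbb R$ satisfies $f(x_0)-\inf f\le\Delta$.*

**Assumption 2.** (Smoothness) *For all $x,y$,*
$$|f(y)-f(x)-\langle g(x),y-x\rangle|\le\tfrac12\sum_iL_i(y_i-x_i)^2 .$$

**Assumption 3.** (Variance bound) *Each oracle call returns an independent unbiased estimate of $g(x)$ whose coordinate $i$ has variance at most $\sigma_i^2$, where $\sigma_i>0$.*

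Each worker makes $N=nK$ oracle calls. At most $b$ workers are Byzantine at once, where $1\le b<M/2$. We set
$$\alpha=b/M,\qquad \gamma=1-2\alpha,\qquad \ell=\log(e/\alpha).$$
Then $\gamma M\ge1$, $\ell>1+\log2$ and $\log\binom Mb\le b\ell$. We often use
$$(z-t)_+\le z^2/(4t)\qquad(z\in\mathbb R,\ t>0).\tag{1}$$

### 2.2 Blind and Byzantine adversaries

For blind adversaries and unimodal symmetric noise, the noise term in [3] has order $\|\sigma\|_1/(\gamma\sqrt{nM})$. For omniscient, colluding adversaries, Akoun and Meyer state the following.

**Theorem 1.** ([1, Theorem 2bis]) *Run Algorithm 1 under Assumptions 1 to 3, with $n=K$ and $\eta=\sqrt{\Delta/(\|L\|_1K)}$. If an honest sign is correct with probability $p$ and $\alpha<1-1/(2p)$, then*
$$\Big[\frac1K\sum_{k<K}\mathbb E\|g_k\|_1\Big]^2\le\frac4{\sqrt N}\Big[\frac1{2\sqrt2\,(p(1-\alpha)-\frac12)}\frac{\|\sigma\|_1}{\sqrt M}+\sqrt{\|L\|_1\Delta}\Big]^2 .$$

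Mengoli et al. [4] refine this bound under the same condition. Paz, Danjou and El Mhamdi [5] prove convergence for all $\alpha<1/2$. They bound the error probability of the vote by $O(1/\gamma)$ times that of one worker, which gives a noise term of order $\|\sigma\|_1/(\gamma\sqrt n)$.

The loss of $\sqrt M$ is inherent to Algorithm 1. Take $f(x)=x^2/2$ with Gaussian noise, and let the Byzantine workers always send $-1$. An honest worker sends $+1$ with probability $\Phi(\sqrt n\,x/\sigma)$, where $\Phi$ is the normal distribution function. As $M\to\infty$, the vote therefore moves $x$ away from the minimizer whenever $0<x<\Phi^{-1}(\frac1{2-2\alpha})\,\sigma/\sqrt n$.

### 2.3 Methods with memory

Methods that use past messages have been studied for full-precision gradients in the Euclidean setting. In their sample complexities, the fault-free factor $1/M$ becomes $\alpha^2+1/M$ under bounded noise [6] and $\alpha+1/M$ under bounded variance [7]. The lower bound of [8] concerns methods built on a prescribed robust aggregator and does not cover ours. Dorfman, Yehya and Levy [9] nearly recover these rates when identities change in $O(\sqrt K)$ rounds.

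The closest statistical work is the online robust mean estimation of Kane et al. [10]. They bound the total error that a *fixed* corrupted set can cause over a sequence of estimation tasks, and point to federated learning as an application. We adopt this cumulative point of view.

We also borrow multiplicative weights [11], weights over sequences of experts [12, 13], the description-length union bound [14], and randomized rounding with Elias coding [15]. Moving faults go back to [16]. The vote of Lemma 2 and the resulting description-length guarantee are, to our knowledge, new.

## 3 Extension to moving adversaries

**Definition 1.** (Moving adversary) *At iteration $k$, every worker draws its mini-batch and private coins. The adversary sees these, the objective and the whole past. It then chooses a set $\mathcal B_k$ of at most $b$ workers and writes all their messages for that iteration.*

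Our workers keep no state except $x_k$, which can be recomputed from the broadcasts. The adversary of [1] has a constant $\mathcal B_k$.

**Definition 2.** (Description length) *A schedule is a sequence $S=(S_0,\dots,S_{K-1})$ of sets of $b$ workers. It covers a run if $\mathcal B_k\subseteq S_k$ for all $k$. Given a probability distribution $\pi$ on schedules, an adversary has description length at most $H$ if*
$$\mathbb E\min\{\log(1/\pi(S)):S\text{ covers the run}\}\le H .$$

The prior $\pi$ serves only as a code. The adversary knows it and does not have to sample from it. We discard schedules with $\pi(S)=0$, and set
$$\theta=2/\sqrt\gamma,\qquad R=\lceil5\sqrt M\rceil,\qquad \kappa=\ell\gamma^2M/80 .$$

> **Algorithm 2** (SignSGD with a vote among schedules). Each coordinate $i$ has its own weights, starting from $w_0=\pi$. At iteration $k$, its sign $u_{k,i}$ is computed as follows.
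>
> 1. *First ballot.* Worker $m$ sets $\tilde h_m=\sqrt n\,\tilde g_{k,m,i}/\sigma_i$. It sends $\mathrm{sg}(\tilde h_m)$ if $|\tilde h_m|>\theta$, and $0$ otherwise. If $+1$ or $-1$ receives more than $M/2$ votes, that sign is $u_{k,i}$ and $w_{k+1}=w_k$. Otherwise the iteration is *contested*, and steps 2 to 4 are run.
>
> 2. *Second ballot.* Worker $m$ clips $\tilde h_m$ to $[-R,R]$, rounds it randomly and without bias to an adjacent integer $X_m$, and sends $X_m$. Invalid messages count as $0$. Let $\mu_k(A)$ be the average of the values received from the workers **outside** $A$.
>
> 3. *Vote.* The server computes
> $$D_k(S)=\sum_{S'}w_k(S')\,e^{4\kappa(\mu_k(S_k)-\mu_k(S_k\cup S'_k))^2},\qquad Z_\pm=\sum_{S:\ \pm\mu_k(S_k)>0}\frac{w_k(S)}{D_k(S)}\,e^{\kappa\mu_k(S_k)^2}.$$
> It sets $u_{k,i}=+1$ if $Z_+\ge Z_-$, and $u_{k,i}=-1$ otherwise.
>
> 4. *Reweighting.* It forms the probability distribution
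> $$w_{k+1}(S)\ \propto\ \frac{w_k(S)}{D_k(S)}\,e^{\kappa(-u_{k,i}\,\mu_k(S_k))_+^2}.$$
>
> The server broadcasts $u_k$, and $x_{k+1}=x_k-\eta u_k$.

A schedule loses weight when the workers it declares honest disagree among themselves. It gains weight when it is outvoted. The true schedule loses little, so it cannot often be outvoted by much.

In the lemmas we fix a coordinate and drop its index. Let $\mathcal F_k$ be the history before the samples of iteration $k$ are drawn, and let $\mathbb E_k,\mathbb P_k$ be conditional on it. Put $h_k=\sqrt n\,g_{k,i}/\sigma_i$, and let $C_k$ be the event that iteration $k$ is contested. Given $\mathcal F_k$, the $M$ uncorrupted values $\tilde h_m$ are i.i.d., with mean $h_k$ and variance at most $1$.

**Lemma 1.** (First ballot) *Let $C_k'=C_k\cap\{|h_k|<2\theta\}$. Then*
$$\mathbb E_k\big[(-u_kh_k)_+(1-\mathbf 1_{C_k'})\big]\le\frac4{\gamma\sqrt M},\qquad |h_k|\,\mathbb P_k(C_k)\le\frac4{\sqrt\gamma}.$$

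*Proof.* We use Cantelli's inequality as in [1, 3]. If $Y$ is binomial with parameters $M$ and $q\le\gamma/4$, then
$$\mathbb P(Y\ge\gamma M/2)\le\frac{\sqrt{Mq}}{2\cdot\gamma M/4}=\frac{2\sqrt q}{\gamma\sqrt M}.\tag{2}$$
By symmetry, assume $h_k\ge0$.

Suppose $h_k\ge2\theta$. If $+1$ does not win the first ballot, at least $M/2-b=\gamma M/2$ uncorrupted values are at most $\theta$. By Chebyshev's inequality, each does so with probability $q\le(h_k-\theta)^{-2}\le\min\{\gamma/4,4/h_k^2\}$. By (2), $h_k$ times the probability that $+1$ does not win is at most $4/(\gamma\sqrt M)\le4/\sqrt\gamma$. This gives both claims.

Suppose $h_k<2\theta$. The second claim is immediate. For $-1$ to win the first ballot, at least $\gamma M/2$ uncorrupted values must be below $-\theta$. Now (2) applies with $q\le(h_k+\theta)^{-2}$ and gives the first claim. ∎

**Lemma 2.** (Vote) *For arbitrary messages and every schedule $S$,*
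$$\kappa\sum_{k\text{ contested}}(-u_k\mu_k(S_k))_+^2\le\log\frac1{\pi(S)}+K\log2+\sum_{k\text{ contested}}\log D_k(S).$$

*Proof.* Fix a contested $k$. Consider schedules $S,S'$ with $\mu=\mu_k(S_k)>0$ and $\mu'=\mu_k(S_k')<0$. Since $2b<M$, the mean $\nu=\mu_k(S_k\cup S_k')$ is defined. We have
$$\mu^2+\mu'^2\le(\mu-\mu')^2\le2(\mu-\nu)^2+2(\mu'-\nu)^2,$$
and hence
$$e^{\kappa\mu^2}e^{\kappa\mu'^2}\le\tfrac12e^{4\kappa(\mu-\nu)^2}+\tfrac12e^{4\kappa(\mu'-\nu)^2}.$$

Multiply by $w_k(S)w_k(S')/(D_k(S)D_k(S'))$ and sum over these pairs. The left side becomes $Z_+Z_-$. In the first term on the right, use $D_k(S')\ge1$ and sum over $S'$. The inner sum is at most $D_k(S)$, so this term contributes at most $1/2$. The second term is symmetric. Thus $Z_+Z_-\le1$, and the losing side has $\min\{Z_+,Z_-\}\le1$.

The normalizing constant in step 4 is therefore at most $1+\min\{Z_+,Z_-\}\le2$. It follows that
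$$1\ge w_K(S)\ge\pi(S)\prod_{k\text{ contested}}\frac{e^{\kappa(-u_k\mu_k(S_k))_+^2}}{2D_k(S)} .$$
Taking logarithms proves the claim. ∎

It remains to bound $\sum_k\log D_k$ for the true schedule. We control only the variance of the noise, and the schedule may itself depend on the noise. The next lemma handles both difficulties. Call $a\in\mathbb R^M$ *admissible* if
$$\|a\|_\infty\le\frac1{\gamma M},\qquad\|a\|_2^2\le\frac b{(\gamma M)^2}.$$

**Lemma 3.** (Honest disagreement) *Let $\xi_k\in\mathbb R^M$ be $\mathcal F_{k+1}$-measurable. Suppose that, given $\mathcal F_k$, its entries are independent and centered, with variance at most $v=5/4$. For each $S$, let $Y_k(S)$ be a finite convex combination of terms $e^{4\kappa\langle a,\xi_k\rangle^2}$, with fixed admissible vectors $a$ and $\mathcal F_k$-measurable coefficients. Then every random schedule $S^*$, however it depends on the run, satisfies*
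$$\mathbb E\sum_{k<K}\log Y_k(S^*)\le\mathbb E\log\frac1{\pi(S^*)}+K(4\ell+\log2).$$

*Proof.* *Step 1: a maximal inequality.* Condition on $\mathcal F_k$, write $\xi=\xi_k$, and define
$$G_k=\sup_{\lambda\ge0}\Big|\sum_m\big[(|\xi_m|-\lambda)_+-\mathbb E_k(|\xi_m|-\lambda)_+\big]\Big| .$$
Symmetrization with independent uniform signs $\varepsilon_m$ gives
$$\mathbb E_kG_k^2\le4\,\mathbb E_k\sup_\lambda\Big(\sum_m\varepsilon_m(|\xi_m|-\lambda)_+\Big)^2 .$$
Given $\xi$, order the $|\xi_m|$ decreasingly. Then $(|\xi_m|-\lambda)_+=c_m|\xi_m|$ with $1\ge c_1\ge\dots\ge c_M\ge0$. By Abel summation, the signed sum has absolute value at most $\max_j\big|\sum_{m\le j}\varepsilon_m|\xi_m|\big|$. Doob's $L^2$ inequality now yields
$$\mathbb E_kG_k^2\le16Mv.\tag{3}$$

*Step 2: large values.* For an auxiliary standard Gaussian $\zeta$,
$$e^{4\kappa\langle a,\xi\rangle^2}=\mathbb E_\zeta\, e^{\sum_mz_m},\qquad z_m=\sqrt{8\kappa}\,\zeta a_m\xi_m .$$
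Split $z_m=\min\{z_m,\ell\}+(z_m-\ell)_+$. Since $\kappa=\ell\gamma^2M/(64v)$, we have $|z_m|\le\ell t|\xi_m|$ with $t=|\zeta|/\sqrt{8Mv\ell}$. By (1) and the inequality $tG_k\le Mvt^2+G_k^2/(4Mv)$,
$$\sum_m(z_m-\ell)_+\le\ell t\sum_m(|\xi_m|-1/t)_+\le\ell t\Big(\frac{Mvt}4+G_k\Big)\le\frac{5\zeta^2}{32}+\frac{\ell G_k^2}{4Mv}.$$
Let $\widetilde Y_k(S)$ be the convex combination, with the same coefficients as $Y_k(S)$, of the terms
$$\mathbb E_\zeta\exp\Big(\sum_m\min\{z_m,\ell\}+\frac{5\zeta^2}{32}\Big).$$
We have shown that, simultaneously for all $S$,
$$\log Y_k(S)\le\log\widetilde Y_k(S)+\frac{\ell G_k^2}{4Mv}.\tag{4}$$

*Step 3: small values.* The function $(e^y-1-y)/y^2$ is increasing, so $e^y\le1+y+e^\ell y^2/\ell^2$ for $y\le\ell$. For fixed $\zeta$, the variable $\min\{z_m,\ell\}$ has nonpositive mean, and its square is at most $z_m^2$. Moreover $\sum_m\mathbb E_kz_m^2\le\zeta^2\ell\alpha/8$ and $e^\ell=e/\alpha$. By independence,
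$$\mathbb E_k\exp\Big(\sum_m\min\{z_m,\ell\}\Big)\le\exp\Big(\frac{e\zeta^2}{8\ell}\Big)\le\exp\Big(\frac{7\zeta^2}{32}\Big).$$
Therefore $\mathbb E_k\widetilde Y_k(S)\le\mathbb E_\zeta e^{3\zeta^2/8}=2$.

*Step 4: the choice of schedule.* By Step 3, $W=\sum_S\pi(S)\prod_k(\widetilde Y_k(S)/2)$ has mean at most $1$, so $\mathbb E\log W\le0$. On every run,
$$\sum_k\log\widetilde Y_k(S^*)\le\log W+\log\frac1{\pi(S^*)}+K\log2 .$$
Take expectations and use (3) and (4). ∎

We can now prove the convergence bound.

**Theorem 2.** (Convergence against moving adversaries) *Run Algorithm 2 for $K$ iterations under Assumptions 1 to 3, with any prior $\pi$, any batch size $n$, and $\eta=\sqrt{\Delta/(\|L\|_1K)}$. Let $\alpha<1/2$. Suppose that the adversary has description length at most $H$, and put*
$$\Gamma=1+\frac H{K\log(e/\alpha)} .$$
*Then*
$$\frac1K\sum_{k<K}\mathbb E\|g_k\|_1\le\frac32\sqrt{\frac{\|L\|_1\Delta}K}+\frac{\|\sigma\|_1}{\sqrt n}\min\Big\{\frac{72}\gamma\sqrt{\frac\Gamma M},\ \frac{16}{\sqrt\gamma}\Big\}.$$
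*In particular, for $n=K$ and $N=K^2$,*
$$\Big[\frac1K\sum_{k<K}\mathbb E\|g_k\|_1\Big]^2\le\frac4{\sqrt N}\Big[\frac{36\sqrt\Gamma}{1-2\alpha}\frac{\|\sigma\|_1}{\sqrt M}+\sqrt{\|L\|_1\Delta}\Big]^2 .$$
*Per coordinate and iteration, the server broadcasts two bits, and the messages prescribed to a worker have expected length at most $10+\log_2(1/\gamma)$ bits.*

*Proof.* Fix a coordinate. Let $X^\circ_{k,m}$ be the second ballot that worker $m$ would send if it were honest and were asked. This is defined for every $k$ and $m$. Let $\mu_k^\circ(A)$ be the corresponding averages, and put
$$\bar h_k=\mathbb E_kX^\circ_{k,m},\qquad\xi_{k,m}=X^\circ_{k,m}-\bar h_k .$$
Clipping does not increase variance and rounding adds at most $1/4$, so $\xi_k$ satisfies the hypothesis of Lemma 3.

Consider sets $A\subseteq A'$ with $|A'|\le2b$ and $r=|A'\setminus A|\le b$. Put $s=M-|A|$, so that $s-r\ge\gamma M$. Then $\mu_k^\circ(A)-\mu_k^\circ(A')=\langle a,\xi_k\rangle$, where $a$ has $r$ entries $1/s$, has $s-r$ entries $-r/(s(s-r))$, and is zero elsewhere. Its squared norm is $r/(s(s-r))$, and it is admissible.

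Let $S^*$ attain the minimum in Definition 2. In a contested iteration, $\mu_k(S_k^*)$ and $D_k(S^*)$ use only current messages from outside $S_k^*$, and these are honest. Apply Lemma 3 with $Y_k(S)$ given by the formula for $D_k(S)$, with $\mu_k^\circ$ in place of $\mu_k$. Its coefficients $w_k$ are $\mathcal F_k$-measurable. Since $\log Y_k\ge0$, including the uncontested iterations can only increase the sum. Lemma 2 thus gives
$$\kappa\,\mathbb E\sum_k\mathbf 1_{C_k}(-u_k\mu_k^\circ(S_k^*))_+^2\le2H+K(4\ell+2\log2)\le5K\ell\,\Gamma .$$
A second application of Lemma 3, with $A=\emptyset$ and $A'=S_k$, gives
$$4\kappa\,\mathbb E\sum_k(\mu_k^\circ(S_k^*)-\mu_k^\circ(\emptyset))^2\le5K\ell\,\Gamma .$$
Also $\mathbb E(\mu_k^\circ(\emptyset)-\bar h_k)^2\le5/(4M)$. The triangle inequality in $L^2$ combines these three bounds into
$$\Big(\frac1K\sum_k\mathbb E\big[\mathbf 1_{C_k}(-u_k\bar h_k)_+^2\big]\Big)^{1/2}\le\frac{20+10+\sqrt{5/4}}\gamma\sqrt{\frac\Gamma M}.\tag{5}$$

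On $C_k'$ we have $|h_k|<2\theta\le4\sqrt M$. By (1), the clipping bias then satisfies
$$|\bar h_k-h_k|\le\mathbb E_k(|\tilde h_m-h_k|-\sqrt M)_+\le\frac1{4\sqrt M}.$$
Together with (5) and Lemma 1, this gives the first bound in
$$\frac1K\sum_k\mathbb E(-u_kh_k)_+\le\min\Big\{\frac{36}\gamma\sqrt{\frac\Gamma M},\ \frac8{\sqrt\gamma}\Big\}.\tag{6}$$
The second follows from Lemma 1 and the fact that $|h_k|<4/\sqrt\gamma$ on $C_k'$.

We finish with the descent argument of [2]. By Assumption 2,
$$f(x_{k+1})\le f(x_k)-\eta\|g_k\|_1+2\eta\sum_i(-u_{k,i}g_{k,i})_++\tfrac12\eta^2\|L\|_1 .$$
Sum over $k$, divide by $\eta K$ and use Assumption 1. Inserting (6), multiplied by $\sigma_i/\sqrt n$ in coordinate $i$, proves the rate.

For communication, the server announces whether the iteration is contested, and then the sign. A first ballot takes two bits. A second ballot $X$ takes at most $2+2\log_2(1+|X|)$ bits, using a sign bit and the Elias gamma code. Lemma 1 gives $\mathbb E[\mathbf 1_{C_k}|X^\circ_{k,m}|]\le2+4/\sqrt\gamma$. By Jensen's inequality, the expected total is at most $4+2\log_2(7/\sqrt\gamma)\le10+\log_2(1/\gamma)$. ∎

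**Corollary 3.** *For each of the following adversaries, a uniform prior on a suitable family of schedules gives the stated bound.*

- *(a) If the Byzantine set is fixed, then $\Gamma\le1+b/K$.*
- *(b) If each $\mathcal B_k$ is chosen, after seeing the gradients, from a pool of $P$ sets unknown to the server, then $\Gamma\le1+\log P+Pb/K$.*
- *(c) If $\mathcal B_{k+1}$ is the image of $\mathcal B_k$ under a fixed unknown permutation, then $\Gamma\le1+(b+M\log M)/K$.*
- *(d) Suppose there are at most $B\ge b$ takeovers, that is, $\sum_k|\mathcal B_k\setminus\mathcal B_{k-1}|\le B$ with $\mathcal B_{-1}=\emptyset$. Run the algorithm with $b'=b+\lfloor\gamma b/2\rfloor$ in place of $b$. Then Theorem 2 holds with $\gamma/2$ in place of $\gamma$ and $\Gamma\le2+5B/(\gamma K)$.*

*Proof.* In (a), (b) and (c), every run is covered by a member of a family of size at most $\binom Mb$, $\binom Mb^PP^K$ and $\binom MbM!$, respectively.

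For (d), note that $M-2b'\ge\gamma M/2$. Cut time greedily into maximal intervals during which at most $b'$ distinct workers are Byzantine. After the first iteration of one interval, and up to the first iteration of the next, at least $b'+1-b>\gamma b/2$ takeovers occur. So there are at most $J=3B/(\gamma b)$ intervals, and $2^K\binom M{b'}^J$ schedules suffice. Finally, $Jb'\le5B/\gamma$. ∎

**Remark 1.** In case (a) with $K\ge b$, we have $\Gamma\le2$. Since $p(1-\alpha)-\frac12\le\gamma/2$, we recover the rate of Theorem 1 up to an absolute constant, with no condition on $p$. This is also the order obtained in [3] for blind adversaries and unimodal symmetric noise.

**Remark 2.** In cases (b) and (c), all Byzantine identities may change at every iteration. Yet $\Gamma=O(1)$ for fixed $P$ and $K\ge M\log M$. Counting identity changes, as in [9] or in case (d), cannot give this conclusion.

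**Remark 3.** The algorithm does not use $H$. Averaging $q$ priors increases each description length by at most $\log q$, so one server can handle several kinds of attack.

**Remark 4.** Steps 3 and 4 can also be run at every iteration on the plain signs sent in Algorithm 1. This needs one bit and no knowledge of $\sigma$, and (5) holds with the same proof. If honest signs are always correct with conditional probability at least $p>1/2$, the expected fraction of wrong decisions is then at most $1000\,\Gamma/(\gamma^2(2p-1)^2M)$, for every $\alpha<1/2$.

## 4 Implementation

A worker only thresholds, clips and rounds. The cost of Algorithm 2 falls on the server.

The factor applied to $w_k(S)$ in step 4 depends on $S$ only through $S_k$, and step 3 uses only the marginal law of $S_k$. Suppose that, under $\pi$, the set $S_k$ is a function of the state of a Markov chain with $Q$ states. The server then stores one weight per state. At each iteration it applies step 4 if needed, followed by the transition matrix. This takes $O(MQ^2)$ arithmetic operations per coordinate. For an arbitrary fixed Byzantine set, $Q=\binom Mb$, which can be exponential in $M$.

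We now show that Theorem 2 cannot hold in full generality with an efficient server. Call a *protocol* any randomized procedure that chooses one query point per iteration, receives all $Mn$ stochastic gradients at full precision, and outputs a point $\hat x$ after $K$ iterations. The adversary overwrites the samples of the workers it controls. Algorithm 2, with a uniformly random iterate as output, is a special case.

**Proposition 4.** *Assume that one-way functions exist. Let $M$ be a multiple of $4$, and take $\alpha=1/4$, $K=M$ and $d=n=L=\sigma=\Delta=1$. There are a polynomial-time samplable prior and two instances, with adversaries satisfying $\Gamma\le2$, such that every polynomial-time protocol has $\mathbb E|f'(\hat x)|\ge1/32-o(1)$ on one of them as $M\to\infty$. Algorithm 2 has error $O(1/\sqrt M)$ on both.*

*Proof.* By [17], a pseudorandom generator expands an $M$-bit seed to $3MK$ bits. Multiply these bits in triples to form an array $z_{k,m}\in\{0,1\}$, and reset to zero each row with more than $M/4$ ones. Pad the support of each row to size $M/4$ in a fixed way, and let $\pi$ be the law of the resulting schedule. Every schedule in its support has probability at least $2^{-M}$.

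Both instances start at $0$. In the first, $f(x)=x^2/2$, the oracle is exact, and the adversary adds $z_{k,m}$ to the sample of worker $m$. In the second, $f(x)=x^2/2+x/8$, the oracle returns $x$ plus a Bernoulli variable of mean $1/8$, and nobody is corrupted. In both, $H\le M\log2$.

With truly random bits, some row is reset with probability at most $Me^{-M/32}$, by Hoeffding's inequality. Hence the two instances are computationally indistinguishable, and $\mathbb P(\hat x\ge-1/16)$ differs between them by $o(1)$. On this event the error in the second instance is at least $1/16$. On its complement the same holds in the first. The last claim is Theorem 2. ∎

## 5 Optimality results

Fix a target accuracy $\epsilon$ with $T=\|L\|_1\Delta/\epsilon^2\ge1$. Take $K=\lceil9T\rceil$, and average the prior with the uniform distribution on all schedules. The description length is then at most $\log2+\min\{H,Kb\ell\}$. Choosing $n$ so that the noise term of Theorem 2 is at most $\epsilon/2$, we reach accuracy $\epsilon$ with
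$$N=O\Big(T+\frac{\|\sigma\|_1^2}{\gamma^2M\epsilon^2}\big(T+\min\{H/\ell,\ bT\}\big)\Big).\tag{7}$$

For the converse, split the iterations in advance into at most $J$ consecutive blocks of length at most $\lceil K/J\rceil$. A *$J$-block adversary* takes over at most $b$ workers in each block and keeps them until the block ends. It makes at most $Jb$ takeovers. Under the uniform prior on schedules that are constant on blocks, its description length is at most $Jb\ell$.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Prescribe positive values of $\|L\|_1,\|\sigma\|_1,\Delta,\epsilon$ with $T\ge1/c$, and fix $M,b,J,K,n$. In sufficiently large dimension, any protocol that achieves $\mathbb E\|g(\hat x)\|_1\le\epsilon$ on all instances satisfying Assumptions 1 to 3, against all $J$-block adversaries, has*
$$K\ge cT,\qquad N\ge c\,\frac{\|\sigma\|_1^2}{M\epsilon^2}\big(T+b\min\{J,T\}\big).$$

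*Proof.* We adapt the hidden chain of Carmon et al. [18] and the Bernoulli oracle of Arjevani et al. [19] to coordinate-wise assumptions. The adversary will erase informative samples.

*Step 1: the objective.* Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For an integer $\tau\ge1$, define
$$F(y)=-\sum_{j=1}^\tau\psi(y_{j-1})(2+\arctan y_j),\qquad y_0=1 .$$
Then $-4\tau\le F\le0$. The Hessian is tridiagonal with bounded entries. So an absolute constant $c_0\ge1$ bounds $\|\nabla^2F\|_{\rm op}$, each $|\partial_jF|$, and the $\ell_1$ norm of the gradient of each summand.

Put $r=8c_0\tau$. Choose a smooth odd $\rho$ with $\rho(t)=t$ on $[-r,r]$, $0\le\rho'\le1$, $|\rho''|\le1/r$ and $|\rho|\le3r$. Draw $\omega_1,\dots,\omega_\tau$ independently and uniformly from $\{\pm1\}^d$, and set
$$y_j(x)=\frac1d\sum_i\omega_{j,i}\rho(x_i),\qquad f(x)=F(y(x))+\frac{\|x\|_2^2}{8d}.$$
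Thus $f(0)-\inf f\le4\tau$, and
$$d\,\partial_if=\rho'(x_i)V_i+x_i/4,\qquad V_i=\sum_j\omega_{j,i}\,\partial_jF,\qquad|V_i|\le r/8 .$$

Call $\omega$ *good* if $|\langle\omega_j,\omega_l\rangle|\le d/r$ for all $j\ne l$. This has probability tending to $1$ as $d\to\infty$. For good $\omega$, the matrix with columns $\omega_j$ has squared operator norm at most $2d$. Hence
$$\|\nabla^2f\|_{\rm op}\le(2c_0+\tfrac18+\tfrac14)/d\le3c_0/d,$$
and Assumption 2 holds with $\|L\|_1=3c_0$.

*Step 2: the gradient is large until the chain ends.* Let $\omega$ be good and $y_\tau(x)<1$. Take the first $j$ with $y_j<1$. Then $\partial_jF\le-1/(1+y_j^2)$. Considering $|y_j|\le1$ and $y_j<-1$ separately gives $\partial_jF+y_j/4\le-1/4$. Put $s_i=V_i+\rho(x_i)/4$. We obtain
$$\frac1d\langle\omega_j,s\rangle\le-\frac14+\frac{c_0\tau}r=-\frac18,$$
so $\|s\|_1\ge d/8$. If $|x_i|\le r$, then $s_i=d\,\partial_if$. Otherwise, $|s_i|\le3|x_i|/8$ and $|d\,\partial_if|\ge|x_i|/8$. Therefore
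$$\|\nabla f(x)\|_1\ge1/24.\tag{8}$$

*Step 3: the oracle.* Let $f_j$ be $f$ with only the first $j$ summands of $F$ kept, and let $f_{\tau+1}=f$. Let $j(x)\ge0$ be the largest index with $y_j(x)>1/4$. Then $f=f_{j(x)+1}$ near $x$. With $j=j(x)$, the oracle returns
$$\nabla f_j(x)+\frac z\delta\big(\nabla f_{j+1}(x)-\nabla f_j(x)\big),\qquad z\sim\mathrm{Bernoulli}(\delta).$$
It is unbiased. Each coordinate of the difference has magnitude at most $c_0/d$, so Assumption 3 holds with $\|\sigma\|_1=c_0\sqrt{1/\delta-1}$.

*Step 4: the adversary.* Call a sample with $z=1$ a *spike*. In each block, the adversary takes over the first $b$ workers that draw a spike, at the moment they do so. It replaces their samples by the answer for $z=0$. Let $I_k$ be the number of iterations before $k$ in which some spike survives. These numbers depend only on the coins $z$.

We claim that $\mathbb P(I_K\ge\tau)\le1/8$ whenever
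$$K<\tau\qquad\text{or}\qquad\delta MN\le\max\{\tau/8,\ b\min(J,\tau)/4\}.\tag{9}$$
This is clear if $K<\tau$. If $\delta MN\le\tau/8$, it follows from Markov's inequality. In the remaining case, each block has length at most $2K/\min(J,\tau)$, so its number $Y$ of spikes has mean at most $b/2$. At most $(Y-b)_+$ of them survive, and (1) gives
$$\mathbb E(Y-b)_+\le\frac{\operatorname{Var}Y}{4(b-\mathbb EY)}\le\frac{\mathbb EY}{2b}.$$
Summing over blocks gives $\mathbb EI_K\le\delta MN/(2b)\le\tau/8$, which proves the claim.

*Step 5: progress requires a surviving spike.* Write $x_K=\hat x$, and fix the coins of the oracle and of the protocol. Consider an auxiliary run in which, at iteration $k$, the index $j(x)$ is computed only among indices at most $I_k$. By induction, its $k$-th query $x_k'$ depends only on the $\omega_j$ with $j\le I_k$. For $l>I_k$, Hoeffding's inequality gives
$$\mathbb P\big(y_l(x_k')>1/4\big)\le e^{-d/(288r^2)} .$$
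Outside these at most $(K+1)\tau$ events, the auxiliary and real runs coincide, and $j(\hat x)\le I_K$.

Suppose that (9) holds and $d$ is large. With probability at least $3/4$, $\omega$ is good and $y_\tau(\hat x)\le1/4$. Hence, for some fixed good $\omega$, (8) holds at $\hat x$ with probability at least $3/4$.

*Step 6: scaling.* For the prescribed parameters, put $a=48\epsilon$ and $\lambda=\|L\|_1/(3c_0)$. Replace $f(x)$ by $(a^2/\lambda)f(\lambda x/a)$, scale the oracle accordingly, and choose
$$\tau=\Big\lfloor\frac{\lambda\Delta}{4a^2}\Big\rfloor,\qquad\frac1\delta=1+\frac{\|\sigma\|_1^2}{c_0^2a^2}.$$
Assumptions 1 to 3 hold with the prescribed values and starting point $0$. For $c$ small enough, $\tau\ge1$ and $\tau=\Theta(T)$. Under (9), we get $\mathbb E\|g(\hat x)\|_1\ge\frac34\cdot2\epsilon>\epsilon$. A successful protocol must therefore violate (9), which gives both inequalities. ∎

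**Remark 5.** For $H\ge b\ell$, take $J=\lfloor H/(b\ell)\rfloor$. When $\alpha$ is bounded away from $1/2$, Theorem 5 matches (7) up to constants in the worst case over priors, including the factor $\ell=\log(e/\alpha)$. Algorithm 2 is then optimal in both iterations and samples, even among protocols with unlimited communication.

**Remark 6.** Take $J=\lfloor B/b\rfloor$ and use Corollary 3(d), noting that a run has at most $bK$ takeovers. For $\alpha$ bounded away from $1/2$, the optimal sample complexity against $B\ge b$ takeovers is
$$N=\Theta\Big(T+\frac{\|\sigma\|_1^2}{M\epsilon^2}\big(T+\min\{B,\ bT\}\big)\Big).$$
Until saturation, one takeover costs as many samples as one iteration.

## 6 Conclusion

The condition $\alpha<1-1/(2p)$ of [1] can be replaced by $\alpha<1/2$ without giving up the gain from the number of workers, once the majority vote is replaced by a vote among schedules. Against a moving adversary, the additional cost is governed by the description length of its choices, and this dependence is optimal in the worst case.

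Compared with Algorithm 1, the method needs bounds on $b$ and on the $\sigma_i$, several bits per coordinate instead of one, and a much more expensive server. We have not optimized the constants, shown that the dependence on $1-2\alpha$ is sharp, or run experiments. Proposition 4 rules out an efficient server for general priors, but does not decide whether one exists for the pools and rotations of Corollary 3.
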